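\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{assumption}[thrm]{Assumption}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\hat}{\widehat}

\title{Optimal rate and asymptotic normality of direct integral estimator
for partially observed systems of ordinary differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many processes described by ordinary differential equations can be measured in
only some of their components. The direct integral estimator handles such
systems by minimizing the residual of the integrated equations over the
parameters and over a sieve of unmeasured trajectories. It is known to be
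consistent when these trajectories lie in a fixed compact set. We remove this
assumption and prove that, in regular models, the estimator is
$\sqrt n$-consistent and asymptotically normal. If the vector field grows at
most quadratically in the unmeasured states, the sieve needs no bound at all.
For growth of order $q>2$ it suffices that its radius satisfy
$R_n^{q-2}=o(\sqrt n)$, and this threshold is sharp. For analytic systems the
estimator attains the optimal rate for every identifiable polynomial function of
the parameters, even if the Fisher information is singular.
\end{abstract}

\section{Introduction}

A dynamic process with $d$ components is often described by a system of ordinary
differential equations (ODEs)
\begin{equation}\label{ode}
x'(t)=F(x(t);\theta),\quad t\in[0,T],\qquad x(0)=\xi,
\end{equation}
where $F:\R^d\times\R^p\to\R^d$ is known and $\eta=(\theta,\xi)$ belongs to a set
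$H\subset\R^{p+d}$. We write the solution as $x_\eta=(m_\eta,u_\eta)$, where
$m_\eta$ collects the $r$ measured components and $u_\eta$ the $d-r$ unmeasured
ones. The true parameter $\eta^*=(\theta^*,\xi^*)\in H$, with solution
$x^*=(m^*,u^*)$, is to be estimated from
\[
Y_i=m^*(t_i)+\varepsilon_i,\qquad i=1,\dots,n .
\]

For fully observed systems, smoothing the data and then matching the equations
gives $\sqrt n$-consistent estimators. This was proved by Gugushvili and Klaassen
\cite{GK} for the differential form of \eqref{ode}, and by Dattner and Klaassen
\cite{DK} for its integral form. Dattner \cite{D} extended the integral method to
$r<d$ as follows. First compute an estimator $\hat m_n$ of $m^*$. For a bounded
measurable function $u:[0,T]\to\R^{d-r}$ put
\begin{equation}\label{crit}
z(t)=\xi+\int_0^tF(\hat m_n(s),u(s);\theta)\,ds,\qquad
e=(\hat m_n,u)-z,\qquad M_n(u,\eta)=\int_0^T|e(t)|^2dt .
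\end{equation}
Given a set $\U_n$ of such functions (the sieve), the \emph{direct integral
estimator} is any pair $(\hat u_n,\hat\eta_n)\in\U_n\times H$ with
\begin{equation}\label{est}
M_n(\hat u_n,\hat\eta_n)\le\inf_{\U_n\times H}M_n+o(1/n).
\end{equation}
It requires neither derivatives of $\hat m_n$ nor solutions of \eqref{ode}. When
$F(x;\theta)=g(x)\theta$, the minimization over $\eta$ is a linear least squares
problem.

Vuja\v ci\'c and Dattner \cite{VD} proved consistency for
$F(x;\theta)=g(x)\theta$. They assume that all sieves lie in one set that is
compact in the sup norm, and they describe this assumption as essential for their
proof. We know of no rate or limit law for the estimator when $r<d$. Such results
exist for other methods in regular models. Qi and Zhao \cite{QZ} prove efficiency
of the generalized profiling estimator of \cite{R} when its penalty diverges.
Estimators based on optimal control are $\sqrt n$-consistent and asymptotically
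normal for linear systems \cite{CB}, and for nonlinear systems with compactly
supported coefficients \cite{C}.

The aim of this paper is to give the asymptotic theory of \eqref{est} without
compactness of the sieve and without linearity in $\theta$. We obtain the rate
and the limit law, we find how fast the sieve may grow, and we show that for
analytic systems the rate is optimal whether or not the model is regular.

Two difficulties arise. First, a narrow spike in $u$ contributes little to $M_n$
but can make $z$ jump, so a small residual does not imply that $z$ is close to a
solution. Second, $\|\hat m_n-m^*\|_2^2$ is much larger than $1/n$, and in a
singular model there is no quadratic approximation in $\eta$ that removes this
term. Both are resolved by one deterministic expansion of $M_n$, which is
Lemma~\ref{key}.

Several tools are borrowed. Controlling $\hat m_n$ through its integral and its
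squared $L^2$ error follows \cite{GK,DK}; for $r=d$, \cite{DK} also observes that
bounded second derivatives of $g$ make a bound on the smoother unnecessary. The
use of an iterated integral of the error comes from rough path theory \cite{L}.
The uniform inequality for analytic families rests on Bautin's ideal argument,
see \cite{RY}. Optimal rates are expressed by a modulus of continuity as in
\cite{DL}, and the counterexample uses the rapid switching of relaxed control
theory \cite{Y}.

We use the following notation. Euclidean and Frobenius norms are denoted by
$|\cdot|$, the $L^k[0,T]$ norm by $\|\cdot\|_k$, and the $L^2$ inner product by
$\langle\cdot,\cdot\rangle$. Subscripts $m$ and $u$ select the first $r$ and the
last $d-r$ rows. Positive constants $c,C$ may change from line to line.
Probabilities are outer probabilities where necessary. We put
\[
\Delta=\hat m_n-m^*,\qquad N(t)=\int_0^t\Delta(s)\,ds,\qquad
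\varphi_\eta=m_\eta-m^* .
\]
For differentiable $F$ we also put $A_\eta(t)=\partial_xF(x_\eta(t);\theta)$,
$A=A_{\eta^*}$ and $S(t)=\partial_\eta x_\eta(t)|_{\eta=\eta^*}$.

Section~2 states the results and Section~3 proves them. Two technical lemmas are
collected in the Appendix.

\section{Results}

We begin with the assumptions needed for consistency.

\begin{assumption}\label{A1}\leavevmode
\begin{itemize}
\item[a)] (Existence and uniqueness) $F$ is continuous and $H$ is compact. For
each $\eta\in H$, \eqref{ode} has a solution on $[0,T]$, and it has no other
solution on any interval $[0,\tau]\subset[0,T]$.
\item[b)] (Identifiability) $m_\eta\ne m^*$ for all $\eta\in H\setminus\{\eta^*\}$.
\item[c)] (Approximation) There are uniformly bounded $u_n\in\U_n$ with
$a_n:=\|u_n-u^*\|_2\to0$.
\item[d)] (First step) $\|\Delta\|_2\to0$ in probability, and
$P(\|\hat m_n\|_\infty\le B)\to1$ for some constant $B>\max_H|\eta|$.
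\end{itemize}
\end{assumption}

The sieves need not be compact, nested or finite dimensional. Their size enters
only through $R_n=\sup_{u\in\U_n}\|u\|_\infty\in[0,\infty]$ and
\[
w_n=1+\sup\Big\{\frac{|F(m,u;\theta)|}{1+|u|^2}:\ |m|\le B,\ |\theta|\le B,\
|u|\le R_n\Big\}.
\]
If $F$ grows at most quadratically in $u$, then $w_n$ is bounded even for
$R_n=\infty$. This covers Lotka--Volterra systems, the SIR model and bimolecular
mass action kinetics. If $F$ has growth of order $q>2$ in $u$, then
$w_n\le C(1+R_n)^{q-2}$.

\begin{thrm}\label{cons}
Let Assumption~\ref{A1} hold. Suppose that either $w_n$ is bounded, or $F$ is
locally Lipschitz and
\begin{equation}\label{conscond}
w_n\big(\|\Delta\|_2^2+a_n^2+n^{-1}\big)\stackrel{P}{\to}0 .
\end{equation}
Then $\hat\eta_n\stackrel{P}{\to}\eta^*$ and
$\|\hat u_n-u^*\|_2\stackrel{P}{\to}0$.
\end{thrm}

\begin{rmrk}
In \cite{VD} the minimization over $\eta$ is unconstrained and $\U_n$ lies in a
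compact set $\U$, so $w_n$ is bounded. The proof there uses that, for each
$u\in\U$, the least squares problem with $m^*$ in place of $\hat m_n$ has a unique
solution $\eta_u$ in the parameter space. Then $H=\{\eta_u:u\in\U\}$ is compact,
and $\dist(\hat\eta_n,H)\to0$ in probability by continuity. Our proof needs only
this in place of $\hat\eta_n\in H$ (see Lemma~\ref{stab}), so it contains the
theorem of \cite{VD}. If $\eta^*$ is an interior point of the parameter space,
the results below also apply to that estimator, with $H$ a small closed ball
around $\eta^*$.
\end{rmrk}

For the rate we need more.

\begin{assumption}\label{A2}\leavevmode
\begin{itemize}
\item[a)] (Smoothness) $F$ is twice continuously differentiable.
\item[b)] (Size of the sieve) $a_n=O(n^{-1/2})$ and $w_n=o(\sqrt n)$.
\item[c)] (Accuracy of the first step)
$\gamma_n:=\|N\|_\infty+\|\Delta\|_2^2=O_P(n^{-1/2})$.
\end{itemize}
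\end{assumption}

Here is an example. Let $\U_n$ consist of the cubic splines with $J_n$
equidistant knots and sup norm at most $R_n$, where $J_n/n^{1/6}\to\infty$ and
$\liminf R_n>\|u^*\|_\infty$. Since $u^*\in C^3$, we have $a_n=o(n^{-1/2})$, and
condition \eqref{sieve} below holds as well. There is no upper bound on $J_n$.

For the first step, let $t_i=iT/n$, and let the errors be i.i.d.\ with mean zero
and positive definite covariance $\Sigma_0$. Divide $[0,T]$ at design points into
$K$ bins with lengths between $T/(2K)$ and $2T/K$, where
$n^{1/3}\le K=o(\sqrt n)$. The \emph{bin average} $\hat m_n$ equals, on each bin
$(t_j,t_k]$, the mean of $Y_{j+1},\dots,Y_k$. By Lemma~\ref{bins} it satisfies
every condition imposed on the first step in Theorems~\ref{main} and
\ref{normal}. We can now state the main result.

\begin{thrm}\label{main}
Let Assumptions~\ref{A1} a), c), d) and \ref{A2} hold, together with one of the
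following.
\begin{itemize}
\item[(R)] Assumption~\ref{A1} b) holds and the columns of $S_m$ are linearly
independent functions.
\item[(A)] $F$ is real analytic and
$\sup_t\big|\int_0^tN\Delta^\top ds\big|=O_P(1/n)$.
\end{itemize}
Then
\[
\|m_{\hat\eta_n}-m^*\|_\infty+\|\hat u_n-u_{\hat\eta_n}\|_2=O_P(n^{-1/2}).
\]
Under (R), moreover, $|\hat\eta_n-\eta^*|+\|\hat u_n-u^*\|_2=O_P(n^{-1/2})$.
\end{thrm}

Case (A) requires neither identifiability nor a rank condition. For $r=1$ the
integral in (A) equals $N(t)^2/2$, so the condition on it is automatic. Case (A)
determines the rate for whatever is identifiable.

\begin{crllr}\label{opt}
In case (A) of Theorem~\ref{main}, let $H$ be semialgebraic (a box or a ball, for
instance) and let $\pi$ be a polynomial map on $\R^{p+d}$. Put
\[
\omega(s)=\max\{|\pi(\eta)-\pi(\eta^*)|:\ \eta\in H,\ \|\varphi_\eta\|_2\le s\},
\]
and suppose that $\omega(0)=0<\omega(s)$ for $s>0$. Then
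$\omega(s)\sim cs^\alpha$ as $s\downarrow0$ for some rational $\alpha>0$, and
\[
\pi(\hat\eta_n)-\pi(\eta^*)=O_P(n^{-\alpha/2}).
\]
If the errors are i.i.d.\ nondegenerate Gaussian, this rate is optimal: there are
$\eta_n\in H$ under which $\pi(\hat\eta_n)$ also has error $O_P(n^{-\alpha/2})$,
while no estimator has error $o_P(n^{-\alpha/2})$ under both $\eta^*$ and
$\eta_n$.
\end{crllr}

The estimator does not use $\alpha$. Slow rates do occur in identifiable systems.
For $m'=\theta(m+u^3)$, $u'=0$ we have
$m_\eta(t)=(\xi_1+\xi_2^3)e^{\theta t}-\xi_2^3$, which is regularly parametrized
by $(\theta,\xi_1,\xi_2^3)$ near $\eta^*=(1,1,0)$. So for a small box $H$ around
$\eta^*$, the optimal rate for $\eta$ is $n^{-1/6}$, and $\hat\eta_n$ attains it.

To describe the limit law under (R), let $(Lf)(t)=f(t)-\int_0^tAf\,ds$, an
invertible operator on $L^2([0,T];\R^d)$, and let $\Pi=(I_r,0)$. Define the
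positive definite operator $W$ and the matrices $\Psi(t)$, $\mathcal I$ by
\[
W=\big(\Pi(L^*L)^{-1}\Pi^\top\big)^{-1},\qquad \Psi=WS_m,\qquad
\mathcal I=\int_0^TS_m^\top\Psi\,dt .
\]

\begin{thrm}\label{normal}
In case (R) of Theorem~\ref{main}, let $\eta^*$ be an interior point of $H$, and
suppose that for every polynomial $v:[0,T]\to\R^{d-r}$
\begin{equation}\label{sieve}
\inf_{u\in\U_n}\|u-u^*-n^{-1/2}v\|_2=o(n^{-1/2}).
\end{equation}
Suppose also that $\|\Delta\|_2^2=o_P(n^{-1/2})$, and that $\sqrt nN$ converges
weakly in $C([0,T];\R^r)$ to a centred Gaussian process with independent
increments and covariance $\int_0^t\Sigma\,ds$, where $\Sigma(\cdot)$ is $C^1$
and positive definite. Then
\[
\sqrt n(\hat\eta_n-\eta^*)=\mathcal I^{-1}\sqrt n\int_0^T\Psi^\top\Delta\,dt+o_P(1)
\ \rightsquigarrow\
\mathcal N\Big(0,\ \mathcal I^{-1}\int_0^T\Psi^\top\Sigma\Psi\,dt\ \mathcal I^{-1}\Big).
\]
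Furthermore, let $\hat S_m=\partial_\eta m_\eta|_{\eta=\hat\eta_n}$ and
\[
\tilde\eta_n=\hat\eta_n+\Big(\int_0^T\hat S_m^\top\Sigma^{-1}\hat S_m\,dt\Big)^{-1}
\int_0^T\hat S_m^\top\Sigma^{-1}(\hat m_n-m_{\hat\eta_n})\,dt .
\]
Then $\sqrt n(\tilde\eta_n-\eta^*)\rightsquigarrow\mathcal N(0,\mathcal F^{-1})$,
where $\mathcal F=\int_0^TS_m^\top\Sigma^{-1}S_m\,dt$.
\end{thrm}

For the bin average $\Sigma=T\Sigma_0$. With Gaussian errors $\mathcal F$ is then
the limiting Fisher information per observation, so $\tilde\eta_n$ is efficient.
This correction is Le Cam's one-step method, used for ODEs in \cite{DG}.

Finally, we show that the conditions on $w_n$ cannot be relaxed. Fix any $q>2$
and consider
\begin{equation}\label{ex}
m'=\theta|u|^q,\quad u'=\theta,\qquad T=1,\quad
H=[1,3]\times[-1,1]\times[1,3],\quad \eta^*=(2,0,2).
\end{equation}
The field is $C^2$ and linear in $\theta$. Condition (R) holds, because
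$m_\eta(0)=\xi_1$ and $(m_\eta')^{1/q}=\theta^{1/q}\xi_2+\theta^{1+1/q}t$. Take
$\U_n=\{u:\|u\|_\infty\le R_n\}$ with finite $R_n\to\infty$. Then
$w_n\asymp R_n^{q-2}$, and $a_n=0$ for large $n$.

\begin{thrm}\label{sharp}
In the model \eqref{ex}, every estimator satisfying \eqref{est} has the following
properties.
\begin{itemize}
\item[(i)] Let $n^{-1/2}\le\delta_n\to0$ and $w_n\delta_n^2\not\to0$. Then there
are smooth $\hat m_n$ with $\|\Delta\|_\infty\le\delta_n$ and
$\|N\|_\infty=O(\delta_n^2)$ for which $\hat\eta_n$ is inconsistent.
\item[(ii)] Let $\hat m_n$ be the bin average and let the errors be Gaussian. If
$w_n/\sqrt n\to\infty$, then $\sqrt n\,|\hat\eta_n-\eta^*|\to\infty$ in
probability.
\end{itemize}
\end{thrm}

Thus, in \eqref{ex}, consistency for all first steps of accuracy $\delta_n$ holds
if and only if $R_n^{q-2}\delta_n^2\to0$. In particular, quadratic growth is the
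largest order for which no bound on the sieve is needed in general. Part (i) with
$\delta_n=n^{-1/4}$ shows that $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$ in
Assumption~\ref{A2} b). Part (ii) shows that the same threshold appears for an
ordinary smoother of noisy data. We do not determine what happens for the bin
average when $w_n\asymp\sqrt n$.

\section{Proofs}

We work on the event $\|\hat m_n\|_\infty\le B$. Integration by parts gives, for
absolutely continuous $\psi$ and all $t$,
\begin{equation}\label{parts}
\Big|\int_0^t\psi^\top\Delta\,ds\Big|\le
\|N\|_\infty\big(\|\psi\|_\infty+\|\psi'\|_1\big).
\end{equation}
For a pair $(u,\eta)$, with $z$ and $e$ as in \eqref{crit}, put
\[
f=z_m-m^*,\qquad s^2=\|f\|_2^2+\|e_u\|_2^2,\qquad
\beta=\gamma_n+s+w_ns^2 .
\]
Since $e_m=\Delta-f$,
\begin{equation}\label{Dn}
D_n(u,\eta):=M_n(u,\eta)-\|\Delta\|_2^2=s^2-2\langle\Delta,f\rangle .
\end{equation}
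We first prove the expansion on which the main result rests. Let $A^{mm}_\eta$ be
the upper left $r\times r$ block of $A_\eta$, and let
$\Gamma(\eta)=\int_0^TN^\top A_\eta^{mm}\Delta\,dt$.

\begin{lmm}\label{key}
Let Assumptions~\ref{A1} a) and \ref{A2} a) hold. There are constants $c,C$,
depending only on $F,H,T,B$, such that for all $(u,\eta)\in\U_n\times H$ with
$\beta\le c$
\begin{itemize}
\item[(i)] $\|z-x_\eta\|_\infty+\|\varphi_\eta\|_2\le C\beta$,
\item[(ii)] $\big|D_n(u,\eta)-s^2+2\langle\Delta,\varphi_\eta\rangle
-2\Gamma(\eta)\big|\le C\gamma_n\beta$.
\end{itemize}
\end{lmm}

\begin{proof}
By compactness of $H$, the functions $x_\eta$, $A_\eta$ and $A_\eta'$ are
uniformly bounded. Let $y=z-x_\eta$. Then $y(0)=0$ and
$(\hat m_n,u)=x_\eta+y+e$, so
\[
y'=A_\eta(y+e)+\rho,\qquad
\rho=F(x_\eta+y+e;\theta)-F(x_\eta;\theta)-A_\eta(y+e).
\]
Consider a time at which $|y|\le1$. If $|e_u|\le1$, then $(\hat m_n,u)$ lies in a
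fixed ball, and Taylor's formula gives $|\rho|\le C(|y|+|e|^2)$. If $|e_u|>1$,
then $|u|+|y+e|\le C|e_u|$, and by the definition of $w_n$ each term of $\rho$ is
at most $Cw_n|e_u|^2$. Writing $e=(\Delta,0)+(-f,e_u)$, we obtain in both cases
\begin{equation}\label{ydot}
y'=A_\eta(\Delta,0)+\tilde\rho,\qquad
|\tilde\rho|\le C\big(|y|+|f|+|e_u|+|\Delta|^2+|f|^2+w_n|e_u|^2\big).
\end{equation}
The terms of this bound other than $|y|$ have integral at most $C\beta$. By
\eqref{parts}, $|\int_0^tA_\eta(\Delta,0)\,ds|\le C\gamma_n$. Gronwall's
inequality therefore gives $|y|\le C\beta$ up to the first time at which $|y|=1$.
If $c$ is small there is no such time. Hence \eqref{ydot} holds on $[0,T]$ and
$\|y\|_\infty+\|\tilde\rho\|_1\le C\beta$. As $\varphi_\eta=f-y_m$, this proves
(i).

Integrating by parts and using \eqref{ydot},
\[
\langle\Delta,y_m\rangle
=N(T)^\top y_m(T)-\Gamma(\eta)-\int_0^TN^\top\tilde\rho_m\,dt .
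\]
The first and last terms are at most $C\gamma_n\beta$ in absolute value.
Substituting $f=\varphi_\eta+y_m$ in \eqref{Dn} proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cons}]
We have
\begin{equation}\label{comp}
M_n(u_n,\eta^*)^{1/2}\le\|\Delta\|_2+a_n
+\sqrt T\,\|F(\hat m_n,u_n;\theta^*)-F(x^*;\theta^*)\|_1 .
\end{equation}
The arguments of $F$ stay in a fixed ball. So the right side tends to zero in
probability, and it is at most $C(\|\Delta\|_2+a_n)$ if $F$ is locally Lipschitz.
Under either hypothesis, \eqref{est} gives $w_nM_n(\hat u_n,\hat\eta_n)\to0$ in
probability. The next lemma completes the proof.
\end{proof}

\begin{lmm}\label{stab}
Let Assumption~\ref{A1} a), b) hold. For every $\epsilon>0$ there is $\delta>0$
such that, for all $n$, all $\hat m_n$ bounded by $B$, all $u\in\U_n$ and all
$\eta\in\R^{p+d}$,
\[
\|\Delta\|_2+\dist(\eta,H)+w_nM_n(u,\eta)\le\delta
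\quad\Longrightarrow\quad|\eta-\eta^*|+\|u-u^*\|_2\le\epsilon .
\]
\end{lmm}

\begin{proof}
Suppose not, and index by $k$ a sequence of counterexamples with $\delta\to0$. We
may assume that $\eta_k\to\eta\in H$ and $|\theta_k|\le B$. Let
$\varrho=\|x_\eta\|_\infty+1$. Let $\tau_k$ be the first time at which
$|z_k|=\varrho$, with $\tau_k=T$ if there is none.

On $[0,\tau_k]$, for every $\lambda>0$,
\[
|F(z_k+e_k;\theta_k)-F(z_k;\theta_k)|\le\lambda+C_\lambda w_{n_k}|e_k|^2 .
\]
Where $|e_k|\le1$ this follows from uniform continuity of $F$ on compact sets,
and where $|e_k|>1$ from the definition of $w_n$. Since
$w_{n_k}\|e_k\|_2^2\to0$, we get, uniformly in $t$,
\[
z_k(t\wedge\tau_k)=\xi_k+\int_0^{t\wedge\tau_k}F(z_k;\theta_k)\,ds+o(1).
\]
The integrands are uniformly bounded. By the Arzel\`a--Ascoli theorem, along a
subsequence $\tau_k\to\tau$ and $z_k(\cdot\wedge\tau_k)$ converges uniformly. The
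limit solves \eqref{ode} on $[0,\tau]$, so it equals $x_\eta(\cdot\wedge\tau)$.
Hence $|z_k(\tau_k)|\to|x_\eta(\tau)|\le\varrho-1$, and $\tau_k=T$ for large $k$.
(If $\sup R_n<\infty$, the $z_k$ are uniformly bounded and we can take $\varrho$
so large that $\tau_k=T$. Then uniqueness is needed only on $[0,T]$.)

It follows that $z_k+e_k\to x_\eta$ in $L^2$. The measured part of $z_k+e_k$
tends to $m^*$, so $m_\eta=m^*$ and $\eta=\eta^*$. The unmeasured part then tends
to $u^*$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We first show that in both cases
\begin{equation}\label{bern}
\|\varphi_\eta\|_\infty+\|\varphi_\eta'\|_\infty\le C\|\varphi_\eta\|_2,
\qquad\eta\in H .
\end{equation}
Under (A) this is Lemma~\ref{analytic}. Under (R) we have
\begin{equation}\label{reg}
|\eta-\eta^*|\le C\|\varphi_\eta\|_2,\qquad\eta\in H .
\end{equation}
This follows near $\eta^*$ from the independence of the columns of $S_m$, and
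elsewhere from identifiability and compactness. The functions $x_\eta$,
$x_\eta'$ and $A_\eta$ are Lipschitz in $\eta\in H$, uniformly in $t$, so
\eqref{reg} implies \eqref{bern}.

Next consider the pair $(u_n,\eta^*)$. Taylor's formula on a fixed ball gives
\[
z(t)-x^*(t)=\int_0^tA(\Delta,u_n-u^*)\,ds+O(\|\Delta\|_2^2+a_n^2).
\]
By \eqref{parts}, $\|z-x^*\|_\infty\le C(\gamma_n+a_n)$. So $s$ and $\beta$ are
$O_P(n^{-1/2})$ at this pair, and Lemma~\ref{key} (ii) yields
\[
D_n(u_n,\eta^*)=2\Gamma(\eta^*)+O_P(1/n).
\]

From now on $s$ and $\beta$ refer to $(\hat u_n,\hat\eta_n)$. By \eqref{est} and
\eqref{comp},
$s^2\le2\|\Delta\|_2^2+2M_n(\hat u_n,\hat\eta_n)=O_P(n^{-1/2})$. Since
$w_n=o(\sqrt n)$, we have $\beta=o_P(1)$, and Lemma~\ref{key} applies with
probability tending to one. Together with \eqref{est} it gives
\[
s^2\le2\langle\Delta,\varphi_{\hat\eta_n}\rangle
+2\{\Gamma(\eta^*)-\Gamma(\hat\eta_n)\}+C\gamma_n\beta+O_P(1/n).
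\]
By \eqref{parts}, \eqref{bern} and Lemma~\ref{key} (i), the first term on the
right is at most $C\gamma_n\beta$. Under (R), \eqref{reg} gives
\[
|\Gamma(\eta^*)-\Gamma(\hat\eta_n)|
\le C\|N\|_\infty\|\Delta\|_1|\hat\eta_n-\eta^*|\le C\gamma_n\beta .
\]
Under (A), $\Gamma(\eta)$ is the integral of the entries of $A_\eta^{mm}$ against
those of $N\Delta^\top$. Integration by parts then gives
$\sup_H|\Gamma|=O_P(1/n)$. In both cases
\[
s^2\le C\gamma_n(\gamma_n+s+w_ns^2)+O_P(1/n).
\]
As $\gamma_nw_n=o_P(1)$, we conclude that $s=O_P(n^{-1/2})$, and hence
$\beta=O_P(n^{-1/2})$. The assertions follow from Lemma~\ref{key} (i),
\eqref{bern}, \eqref{reg} and
$\|\hat u_n-u_{\hat\eta_n}\|_2\le s+\|z-x_{\hat\eta_n}\|_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{opt}]
The function $\eta\mapsto\|\varphi_\eta\|_2^2$ is analytic near the compact
semialgebraic set $H$. Hence $\omega$ is globally subanalytic, that is, definable
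in the real field with restricted analytic functions. Such a function of one
variable either vanishes for small $s>0$ or is asymptotic to $cs^\alpha$ with
$c\ne0$ and $\alpha$ rational \cite{vdD}. By compactness
$\omega(s)\to\omega(0)=0$, so $\alpha>0$. The upper bound follows from
$|\pi(\hat\eta_n)-\pi(\eta^*)|\le\omega(\|\varphi_{\hat\eta_n}\|_2)$ and
Theorem~\ref{main}.

Let $\eta_n$ attain the maximum in $\omega(n^{-1/2})$. By \eqref{bern},
$\sum_i|\varphi_{\eta_n}(t_i)|^2\le C$. The Gaussian laws of the data under
$\eta_n$ and $\eta^*$ are therefore mutually contiguous, and statements of the
form $O_P$ and $o_P$ transfer between them. Since
$|\pi(\eta_n)-\pi(\eta^*)|\asymp n^{-\alpha/2}$, both remaining claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{normal}]
Write $v=u-u^*$ and $h=\eta-\eta^*$. By the variational equation, $J:=LS$ is the
$C^1$ matrix function $J(t)=\big(\int_0^t\partial_\theta F(x^*;\theta^*)ds,\ I_d\big)$.
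Define
\[
G(v,h)=L\big(Sh-(0,v)\big),\qquad
e^\circ=L(\Delta,0)-G(v,h),\qquad M^\circ(v,h)=\|e^\circ\|_2^2 .
\]
By (R) and the invertibility of $L$, we have
$\|G(v,h)\|_2\ge c(\|v\|_2+|h|)$.

\emph{Step 1: quadratic approximation.} Fix $\kappa$ and consider
$(u,\eta)\in\U_n\times H$ with $\|v\|_2+|h|\le\kappa n^{-1/2}$. Then
$e=e^\circ-\int_0^\cdot\rho$, where $\rho$ is the remainder in the first order
Taylor expansion of $F(\hat m_n,u;\theta)$ at $(x^*;\theta^*)$. Separating the
cases $|v|\le1$ and $|v|>1$ as in Lemma~\ref{key}, we get
$|\rho|\le C(|\Delta|^2+w_n|v|^2+|h|^2)$. So $\|\rho\|_1=o_P(n^{-1/2})$. Also
$\|e^\circ-(\Delta,0)\|_2=O_P(n^{-1/2})$, by \eqref{parts}. Applying
\eqref{parts} once more, to $\psi=\int_0^\cdot\rho_m$, we find that uniformly
over these pairs
\begin{equation}\label{quad}
M_n(u,\eta)-M^\circ(v,h)
=-2\Big\langle e^\circ,\int_0^\cdot\rho\Big\rangle
+\Big\|\int_0^\cdot\rho\Big\|_2^2=o_P(1/n).
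\end{equation}

\emph{Step 2: the minimizer of $M^\circ$.} Over $L^2\times\R^{p+d}$ the minimizer
is $(v^\circ,h^\circ)=(G^*G)^{-1}G^*L(\Delta,0)$. Write $L=I-\mathcal A$, so that
$\mathcal A^*f(t)=A(t)^\top\int_t^Tf\,ds$. The two components of $G^*L(\Delta,0)$
are
\[
\big[(\mathcal A+\mathcal A^*-\mathcal A^*\mathcal A)(\Delta,0)\big]_u
\quad\text{and}\quad
\int_0^TJ^\top\{(\Delta,0)-\mathcal A(\Delta,0)\}\,dt .
\]
The identity part of $L^*L$ drops out of the first component because
$(\Delta,0)_u=0$. After integration by parts, both components are bounded linear
functions of $N\in C([0,T];\R^r)$. Hence $\sqrt n(v^\circ,h^\circ)$ is tight in
$L^2\times\R^{p+d}$.

For $a\in L^2([0,T];\R^r)$, the minimum of $\|L(a,v)\|_2^2$ over $v$ is the
smallest value of $\|k\|_2^2$ subject to $\Pi L^{-1}k=a$, which is
$\langle a,Wa\rangle$. So $h^\circ$ minimizes
$\langle\Delta-S_mh,W(\Delta-S_mh)\rangle$, that is,
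$h^\circ=\mathcal I^{-1}\int_0^T\Psi^\top\Delta\,dt$.

\emph{Step 3: comparison.} The functions
$v\mapsto\sqrt n\inf_{u\in\U_n}\|u-u^*-n^{-1/2}v\|_2$ are $1$-Lipschitz on $L^2$.
By \eqref{sieve} they tend to zero on a dense set, hence uniformly on compact
sets. By tightness there are $\bar u\in\U_n$ with
$\|\bar u-u^*-v^\circ\|_2=o_P(n^{-1/2})$. Also $\eta^*+h^\circ\in H$ with
probability tending to one. By Theorem~\ref{main}, \eqref{quad} applies both to
$(\bar u,\eta^*+h^\circ)$ and to the estimator. Let
$(\hat v,\hat h)=(\hat u_n-u^*,\hat\eta_n-\eta^*)$. Pythagoras' theorem and
\eqref{est} give
\[
\|G(\hat v-v^\circ,\hat h-h^\circ)\|_2^2
\le\|G(\bar u-u^*-v^\circ,0)\|_2^2+o_P(1/n)=o_P(1/n).
\]
Thus $\hat h=h^\circ+o_P(n^{-1/2})$.

\emph{Step 4: the limit.} We have $L^{-1}=I+\mathcal V$, where $\mathcal V$ is
the Volterra operator with kernel $\Phi(t,s)A(s)$ and $\Phi$ is the transition
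matrix of $A$. Both $\mathcal V$ and $\mathcal V^*$ map $L^2$ into $C$, and $C$
into $C^1$. The equation
$\Psi=S_m-\Pi(\mathcal V+\mathcal V^*+\mathcal V\mathcal V^*)\Pi^\top\Psi$ then
shows that $\Psi\in C^1$. So $\int\Psi^\top\Delta\,dt=\int\Psi^\top dN$ is a
continuous linear function of $N$, and the first limit follows from the
continuous mapping theorem.

Finally, $x_\eta$ is $C^2$ in $\eta$. Hence, uniformly in $t$,
$\hat S_m=S_m+O_P(n^{-1/2})$ and
$\hat m_n-m_{\hat\eta_n}=\Delta-S_m\hat h+O_P(1/n)$. This gives
$\tilde\eta_n-\eta^*=\mathcal F^{-1}\int S_m^\top\Sigma^{-1}dN+o_P(n^{-1/2})$,
and the second limit follows in the same way.
\end{proof}

It remains to prove Theorem~\ref{sharp}. The following lemma shows that in
\eqref{ex} spikes can make $f$ oscillate at little cost, but only if $\eta$ moves
away from $\eta^*$.

\begin{lmm}\label{spike}
In the model \eqref{ex} the following hold for large $n$.
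\begin{itemize}
\item[(i)] If $\psi$ is Lipschitz with constant $\kappa\le1$ and $\psi(0)=0$,
then $\inf_{\U_n\times H}M_n\le\|\Delta-\psi\|_2^2+C\kappa/w_n$.
\item[(ii)] For a constant $C_1$ and all $(u,\eta)\in\U_n\times H$,
\[
f'\ge-C_1(|\eta-\eta^*|+|e_u|)\ \text{ a.e.},\qquad
\|f\|_\infty\le C(|\eta-\eta^*|+s+w_ns^2).
\]
\end{itemize}
\end{lmm}

\begin{proof}
Here $z_u=u_\eta=\xi_2+\theta t$ and $f'=\theta|u_\eta+e_u|^q-(m^*)'$.

(i) Take $\eta=(2,0,2-\kappa)$, so that $1\le u_\eta\le4$. By the mean value
theorem, $b:=(m^*)'+\psi'-2u_\eta^q$ satisfies $0\le b\le C\kappa$. Thus
$\lambda:=b/(2R_n^q-2u_\eta^q)$ lies between $0$ and $C\kappa R_n^{-q}\le1$.
Divide $[0,1]$ into $j$ equal intervals. In each interval $I$ choose a
subinterval of length $\int_I\lambda$, and let $E_j$ be the union of these. Put
$u=R_n$ on $E_j$ and $u=u_\eta$ elsewhere. As $j\to\infty$, the indicator of
$E_j$ tends weakly to $\lambda$, so $z_m\to m^*+\psi$ uniformly. Moreover,
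$\|e_u\|_2^2\le R_n^2\int\lambda\le C\kappa R_n^{2-q}$.

(ii) We have $|f(0)|\le|\eta-\eta^*|$ and
$|\theta u_\eta^q-(m^*)'|\le C|\eta-\eta^*|$. The first bound follows from the
convexity of $|\cdot|^q$. The second follows from
$\big||u|^q-u_\eta^q\big|\le C(|e_u|+R_n^{q-2}|e_u|^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
(i) Let $\Delta(t)=\delta_n\sin(\kappa t/\delta_n)$ for a constant
$\kappa\in(0,1]$. Then $\|N\|_\infty\le2\delta_n^2/\kappa$. Pass to a subsequence
along which $w_n\delta_n^2\ge c$. By Lemma~\ref{spike} (i) with $\psi=\Delta$, we
can fix $\kappa$ so small that $M_n(\hat u_n,\hat\eta_n)\le\delta_n^2/64$
eventually.

Let $\chi(t)=1-\cos(\kappa t/\delta_n)$, and let $\tau$ be its last zero in
$[0,1]$. Eventually $\tau\ge3/4$. At the estimator, $f=\Delta-e_m$ and
$\|e_m\|_2\le\delta_n/8$, so
\[
\int_0^\tau f'\chi\,dt=-\frac{\kappa}{\delta_n^2}\int_0^\tau f\Delta\,dt
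\le-\kappa\Big(\frac\tau2-\frac18\Big)\le-\frac\kappa4 .
\]
Since $0\le\chi\le2$, Lemma~\ref{spike} (ii) bounds the left side from below by
$-2C_1(|\hat\eta_n-\eta^*|+\delta_n/8)$. Hence $|\hat\eta_n-\eta^*|$ stays away
from zero along the subsequence.

(ii) Put $\Lambda=w_n/\sqrt n$, $\ell=\log\min(\Lambda,n)$ and
$k=\lfloor\min(\Lambda,n)^{1/4}\rfloor$. Then $\ell\to\infty$ and $\ell^2=o(k)$.
By \eqref{est}, it suffices to prove that
\begin{equation}\label{up}
\inf_{\U_n\times H}D_n\le-ck/n\quad\text{with probability tending to one,}
\end{equation}
and that for every fixed $\kappa_0$
\begin{equation}\label{low}
\inf\{D_n(u,\eta):u\in\U_n,\ \eta\in H,\ |\eta-\eta^*|\le\kappa_0n^{-1/2}\}
\ge-O_P(\ell^2/n).
\end{equation}

For \eqref{up}, note that $k=o(K)$. Group the bins into $k$ consecutive blocks
with lengths between $1/(2k)$ and $2/k$. Let $T_j$ be the tent function of height
one on the $j$th block. The variables $X_j=\langle\Delta,T_j\rangle$ are
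independent and Gaussian. In $X_j$, at most $2n/k$ errors receive weights whose
sum is $\int T_j\ge1/(4k)$, so $\operatorname{var}X_j\ge c/(nk)$. Whatever the
means are, the law of large numbers gives a constant $c_1>0$ such that
$\sum_j|X_j|\ge c_1\sqrt{k/n}$ with probability tending to one. On this event
$\psi=c_1\sqrt{k/n}\sum_j\operatorname{sign}(X_j)T_j$ satisfies
\[
\|\Delta-\psi\|_2^2-\|\Delta\|_2^2=\|\psi\|_2^2-2\langle\Delta,\psi\rangle
\le-c_1^2k/n .
\]
Its Lipschitz constant is $\kappa\le Ck^{3/2}n^{-1/2}\to0$, and
$\kappa/w_n\le Ck^{3/2}/(n\Lambda)=o(k/n)$. Lemma~\ref{spike} (i) gives
\eqref{up}.

For \eqref{low}, let $\sigma=n^{-1/2}+s$ and
$V(t)=f(t)+C_1\int_0^t(|\eta-\eta^*|+|e_u|)$. By Lemma~\ref{spike} (ii) and
\eqref{parts}, $V$ is nondecreasing and
\[
\|V\|_2\le C\sigma,\qquad\|V\|_\infty\le C(\sigma+w_ns^2),\qquad
|\langle\Delta,V-f\rangle|\le C\|N\|_\infty\sigma .
\]
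Let $\nu(\tau)=\sup_{t\le\tau\wedge1}\{|N(t)|+|N(1)-N(1-t)|\}$. For $a>0$, each
of the sets $\{V>a\}$ and $\{V<-a\}$ is empty or is an interval containing an
endpoint of $[0,1]$, of length at most $\|V\|_2^2/a^2$. Write
$V=\int_0^\infty(1_{\{V>a\}}-1_{\{V<-a\}})\,da$ and split the integral at
$a=\Lambda^2\|V\|_2$. This gives
\[
|\langle\Delta,V\rangle|\le2\|V\|_2\int_0^{\Lambda^2}\nu(a^{-2})\,da
+2\|V\|_\infty\,\nu(\Lambda^{-4}).
\]
By Lemma~\ref{bins} (ii), the integral has expectation at most
\[
Cn^{-1/2}\int_0^{\Lambda^2}\min(1,a^{-1},\sqrt Ka^{-2})\,da\le C\ell n^{-1/2},
\]
and $w_nE\nu(\Lambda^{-4})\le C/\Lambda\to0$. Therefore \eqref{Dn} yields
\[
D_n(u,\eta)\ge(1-o_P(1))s^2-O_P(\ell n^{-1/2})(n^{-1/2}+s),
\]
where the random coefficients do not depend on $(u,\eta)$. Minimizing over $s$
proves \eqref{low}.
\end{proof}

\section{Appendix A}

The first lemma is an inequality of the type studied in \cite{RY}. We include a
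proof of the form that we need.

\begin{lmm}\label{analytic}
If Assumption~\ref{A1} a) holds and $F$ is real analytic, then \eqref{bern}
holds.
\end{lmm}

\begin{proof}
Let $\phi(t,\eta)$ be one coordinate of $\varphi_\eta(t)$. It is real analytic on
a neighbourhood of $[0,T]\times H$. Fix $(t_0,\eta_0)\in[0,T]\times H$. The ring
of convergent power series at this point is Noetherian, so the increasing chain
of ideals $(\phi,\partial_t\phi,\dots,\partial_t^j\phi)$ stabilizes. Hence, for
some $k\ge1$ and analytic functions $c_i$,
\[
\partial_t^k\phi=\sum_{i<k}c_i(t,\eta)\,\partial_t^i\phi
\quad\text{on }I\times O .
\]
Here $I\subset[0,T]$ is a compact interval that is a relative neighbourhood of
$t_0$, and $O$ is a closed ball around $\eta_0$.

For $\eta\in O$ and a unit vector $a\in\R^k$, let $y_{\eta,a}$ solve this linear
equation on $I$ with initial data $a$ at $t_0$. It is not identically zero, and
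it depends continuously on $(\eta,a)$ in $C^1(I)$. By compactness, the ratio
$\|y_{\eta,a}\|_{C^1(I)}/\|y_{\eta,a}\|_{L^2(I)}$ is bounded. As
$\phi(\cdot,\eta)$ is a multiple of some $y_{\eta,a}$, we get
$\|\phi(\cdot,\eta)\|_{C^1(I)}\le C\|\varphi_\eta\|_2$ for $\eta\in O\cap H$.
Finitely many of the sets $I\times O$ cover $[0,T]\times H$.
\end{proof}

\begin{lmm}\label{bins}
The bin average has the following properties.
\begin{itemize}
\item[(i)] $\|\Delta\|_\infty=o_P(1)$, $\|\Delta\|_2^2=o_P(n^{-1/2})$ and
$\sup_t|\int_0^tN\Delta^\top ds|=O_P(1/n)$. The process $\sqrt nN$ converges
weakly to a Brownian motion with covariance $tT\Sigma_0$.
\item[(ii)] For $T=1$ and $\nu$ as in the proof of Theorem~\ref{sharp},
$E\nu(\tau)\le Cn^{-1/2}\min(1,\sqrt\tau,\tau\sqrt K)$.
\end{itemize}
\end{lmm}

\begin{proof}
Write $\Delta=\Delta_0+\Delta_1$ and $N=N_0+N_1$, where $\Delta_0$ is the bin
average of the errors and $\Delta_1$ is the bias. Since $m^*\in C^1$, we have
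$\|\Delta_1\|_\infty\le C/K$. At the ends of the bins, $N_1$ is the error of a
Riemann sum and is $O(1/n)$. Hence $\|N_1\|_\infty\le CK^{-2}=o(n^{-1/2})$. As
$K^3\ge n$, we also have $E|\Delta_0(t)|^2+E|\Delta(t)|^2\le CK/n$ for all $t$.

(i) The last bound gives $\|\Delta\|_2^2=O_P(K/n)=o_P(n^{-1/2})$. The function
$N_0$ interpolates the partial sums $(T/n)\sum_{j\le i}\varepsilon_j$ linearly
between the ends of the bins. Donsker's theorem therefore gives the weak limit,
and $\|\Delta_0\|_\infty\le CK\|N_0\|_\infty=o_P(1)$.

After an integration by parts, the terms of $\int_0^tN\Delta^\top ds$ that
involve the bias are at most
\[
C\|N_1\|_\infty(\|\Delta\|_1+\|\Delta_0\|_1)=O_P(K^{-3/2}n^{-1/2})=O_P(1/n).
\]
Let $Z_j$ be the increment of $N_0$ over the $j$th bin. The $Z_j$ are independent
and centred, with $\sum_jE|Z_j|^2\le C/n$, and
\[
\sup_t\Big|\int_0^tN_0\Delta_0^\top ds\Big|\le
\max_k\Big|\sum_{j\le k}(Z_1+\dots+Z_{j-1})Z_j^\top\Big|+\sum_j|Z_j|^2 .
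\]
The sum inside the maximum is a martingale with second moment at most
$(\sum_jE|Z_j|^2)^2$. By Doob's inequality the right side is $O_P(1/n)$.

(ii) For $1/K\le\tau\le1$, apply Doob's inequality to the partial sums from each
end of $[0,1]$. The contribution of $N_0$ is at most $C\sqrt{\tau/n}$, and that
of $N_1$ is at most $CK^{-2}\le C\sqrt{\tau/n}$. For $\tau<1/K$, integrate
$E|\Delta(t)|\le C\sqrt{K/n}$ over the two end intervals. For $\tau>1$ we have
$\nu(\tau)=\nu(1)$.
\end{proof}

\end{document}
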